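\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Stopping Stochastic Mirror Descent \\ without Knowing the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic subgradients alone cannot tell a method when to stop unless something is known about their tails. We show that a few exact function values remove this obstacle, and we determine how many are needed. For non-smooth convex problems with functional constraints in the Euclidean setup, we give a method that knows neither a Lipschitz constant nor a noise bound. It stops with an $\e$-solution after $O(\e^{-2})$ stochastic subgradients and only $O(\e^{-1})$ objective values, in every dimension. Both counts hold, and are optimal, up to an iterated logarithm. In the $\ell_p$ setup, $1\le p\le2$, we find the trade-off up to logarithms: with $T\ge\e^{-2}$ subgradients the optimal number of values is $\e^{-1}+n^{2/p-1}/(\e^2T)$. Stopping at a nearly dimension-free cost is therefore possible for $p=2$ and for no smaller $p$.
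\end{abstract}

\section{Introduction}

Stochastic Mirror Descent (MD) \cite{NY} finds an $\e$-solution of a convex problem in about $Q^2$ steps, where $Q=MD/\e$, $D$ is the diameter of the domain and $M$ bounds the stochastic subgradients. This count barely depends on the dimension $n$. To know when the solution has been reached, however, one has to know $M$.

Bayandina \cite{Bay} proposed to avoid this. Her method treats constraints by switching \cite{Pol} and stops according to the subgradient norms it has observed. As stated, that guarantee fails (Remark~1). No other rule based on the same oracle can replace it, because a rare large answer may change the mean without being seen \cite{BS}.

Existing certificates accordingly rely on prior information. Those of \cite{NOR} use exact subgradients. The validation bounds of \cite{LNS} and the anytime-valid rules of \cite{AJ,ALBJ} take a noise constant as input. The stationarity tests of \cite{GKA} adapt to the variance, but need a known tail ratio or a range bound, given explicitly or through a restriction on $\e$. Parameter-free methods \cite{CH} tune their steps for a given budget and do not decide when to stop. Methods based on function values alone \cite{DJWW} pay a factor of $n$.

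We keep the oracle of \cite{Bay}, give the method no information about the noise, and let it ask for occasional exact values. We prove three results.
\begin{enumerate}
\item In the Euclidean setup, $O(Q^2\ell)$ oracle calls and $O(Q\ell)$ values suffice for confidence $1-\delta$, where $\ell=\ln(\delta^{-1}\ln Q)$. Here $M^2$ is the unknown second moment. The answer is reliable for every oracle, even a biased one.
\item In the $\ell_p$ setup with an unknown uniform bound $M$, about $BQ^2$ calls and $Q+n^{2/p-1}/B$ values suffice, for any chosen $B\ge1$.
\item Both terms in the number of values are necessary. In particular, on the $\ell_1$-ball with $n\ge Q^2$, not knowing $M$ raises the total number of queries from about $Q^2$ to about $Q\sqrt n$.
\end{enumerate}

The closest earlier idea is that of Gouleakis, Tzamos and Zampetakis \cite{GTZ}. They certify sums and packing programs by verifying $O(1/\e)$ records, sampled in proportion to their size. Each verification there reveals whether a record is valid. A single stochastic subgradient is neither valid nor invalid: what has to be detected is a bias of unknown size and direction, at unknown points. We compare the oracle with a finite difference along one random direction, in the spirit of Freivalds' test \cite{Fre}. The comparison is a random walk whose survival probability is proportional to the bias, so a single test covers all sizes of bias.

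Section II fixes the model. Section III gives the Euclidean method and Section IV the $\ell_p$ method. Section V proves the lower bounds, and Section VI collects remarks.

\section{Preliminaries and Problem Statement}

Let $1\le p\le2$ and $1/p+1/q=1$. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the $\ell_p$ and $\ell_q$ norms on $\mathbb{R}^n$, and put
$$\nu=n^{2/p-1}=n^{1-2/q}.$$
Let $\X$ be a compact convex set of diameter at most $D$ that contains a known cube $x^\circ+[-r,r]^n$. The number $r>0$ will not enter any query count. For continuous convex $f,g:\X\to\mathbb{R}$, consider
\begin{equation}\label{prob}
f(x)\to\min_{x\in\X},\qquad \text{s.t. } g(x)\le0,
\end{equation}
with a solution $x_*$. Several constraints are combined by taking their maximum. A point $x\in\X$ is an \emph{$\e$-solution} if $f(x)\le f(x_*)+\e$ and $g(x)\le\e$.

There are two kinds of queries at a point $x\in\X$.
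\begin{itemize}
\item An \emph{oracle call} returns $\nabla f(x,\xi)$, $\nabla g(x,\xi)$ and $g(x)$, with a fresh i.i.d.\ $\xi$, as in \cite{Bay}.
\item A \emph{value query} returns $f(x)$ and $g(x)$.
\end{itemize}
Their numbers are denoted by $T$ and $V$. The oracle is \emph{unbiased} if $\E\nabla\varphi(x,\xi)\in\partial\varphi(x)$ for all $x\in\X$ and $\varphi\in\{f,g\}$.

A method is given $\X$, $\e$ and $\delta\in(0,1/2]$, but no bound on the oracle. It \emph{errs} if it stops and returns a point that is not an $\e$-solution.

Below, $C$ denotes absolute constants, $s^+=\max\{s,0\}$, and $[G]_N=G\,\one\{\|G\|_*\le N\}$. When $M$ bounds the oracle, we put $Q=\max\{MD/\e,3\}$. The notation $\tilde O$, $\tilde\Theta$ hides powers of $\ln(nQ/\delta)$.

We take finite differences at slightly perturbed points, so that kinks are rarely met. Given $x\in\X$, $\rho,\theta\in(0,1]$ and $\Lambda\ge1$, draw $\tilde x$ uniformly from $x^\circ+[-r/2,r/2]^n$. With $A=2n^2$, set
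\begin{gather}
y=(1-\rho)x+\rho\tilde x,\label{pert}\\
\alpha_\varphi(v)=\frac{\varphi(y+\tau v)-\varphi(y)}{\tau},\qquad
\tau=\frac{\theta\rho r}{8\Lambda^2A^3}.\label{sec}
\end{gather}

\begin{lemma}\label{l:sec}
Let $v$ be independent of $\tilde x$, with $\|v\|_1\le A$. Then $y$ and $y+\tau v$ are interior points of $\X$, and
\begin{equation}\label{onesided}
\alpha_\varphi(v)\ge\ip{a}{v}\quad\text{for all } a\in\partial\varphi(y).
\end{equation}
If $a_f(\cdot)$, $a_g(\cdot)$ are measurable subgradient selections of dual norm at most $\Lambda$, the errors $\gamma_\varphi=\alpha_\varphi(v)-\ip{a_\varphi(y)}{v}$ satisfy $\E[\gamma_f^2+\gamma_g^2]\le\theta$.
\end{lemma}
\begin{IEEEproof}
The points are interior because $\tau\|v\|_\infty/\rho\le r/8$, and (\ref{onesided}) is convexity. Fix $v$ and let $\psi=\ip{a_\varphi(\cdot)}{v}$, so that $|\psi|\le\Lambda A$. By convexity,
$$0\le\gamma_\varphi\le\psi(y+\tau v)-\psi(y)\le2\Lambda A.$$
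The point $y$ is uniform on a cube of side $\rho r$. Hence the laws of $y$ and $y+\tau v$ are within total variation distance $\tau A/(\rho r)$. It follows that $\E\gamma_\varphi^2\le(2\Lambda A)^2\tau A/(\rho r)=\theta/2$.
\end{IEEEproof}

In Sections III and IV we divide $x$ by $D$ and $f,g$ by $\e$. Then $D=\e=1$, the bound on the oracle is at most $Q$, and we call a $1$-solution a \emph{good} point.

\section{Audited Stochastic Mirror Descent}

Let $p=2$, and let $c\le1/10$ be a small absolute constant, fixed in Lemma~\ref{l:compl}. The method runs the stage in Algorithm~\ref{alg} with
\begin{equation}\label{sched}
N_j=2^j\lceil c^{-2}\rceil,\quad \ell_j=\lceil\ln(2j^2/\delta)\rceil,\quad j=1,2,\dots,
\end{equation}
until a stage returns a point. A stage \emph{aborts} as soon as it would violate one of the limits
\begin{equation}\label{limits}
\begin{gathered}
\Gamma\le\ell,\qquad \#\{\text{audits}\}\le K/\sqrt N,\\
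\#\{\text{oracle calls inside audits}\}\le K.
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{One stage of Audited Stochastic MD}\label{alg}
\begin{algorithmic}[1]
\Procedure{Stage}{$N,\ell$}
\State $\Lambda\gets c\sqrt N$, \ $K\gets2048N\ell$
\State $\rho\gets1/K$, \ $\theta\gets c^2$, \ $x^1\gets x^\circ$, \ $\Gamma\gets0$
\For{$k=1,\dots,K$}
 \State draw $y^k$ from $x^k$ by (\ref{pert})
 \State $\varphi\gets f$ if $g(y^k)\le1$, otherwise $\varphi\gets g$
 \State $S_k\gets[\nabla\varphi(y^k,\xi)]_N$
 \State $x^{k+1}\gets\mathrm{Proj}_\X(x^k-S_k/N)$
 \State $\Gamma\gets\Gamma+2\|S_k\|^2/N^2$
 \State draw $v$ uniformly from $\{-1,1\}^n$
 \State $\omega\gets\Lambda+\|S_k\|+|\ip{S_k}{v}|$
 \State select $y^k$ with probability $\min\{1,\omega/N\}$
 \If{$y^k$ is selected} \Comment{audit}
  \State get $\alpha=\alpha_\varphi(v)$ by two value queries
  \State $s\gets3\omega$
  \Repeat
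   \State draw a fresh $S'=[\nabla\varphi(y^k,\xi')]_N$
   \State draw a fair sign $\eta$
   \State $s\gets s+\alpha-\ip{S'}{v}+\Lambda\eta$
  \Until{$s<0$ or $N$ samples are drawn}
  \State if $s\ge0$, set $\Gamma\gets\Gamma+1$ \Comment{alarm}
 \EndIf
\EndFor
\State abort if no audited $y^k$ has $g(y^k)\le1$
\State \Return the one among these with least $f(y^k)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We need two facts about random walks. The first gives a survival probability linear in the drift, with no assumption on the variance. Its proof adapts Garsia's argument for the maximal ergodic theorem \cite{Gar}.

\begin{lemma}\label{l:surv}
Let $Z_0,Z_1,\dots$ be i.i.d.\ and integrable. Let $\omega\ge|Z_0|$ be integrable, with $(\omega,Z_0)$ independent of $(Z_i)_{i\ge1}$. For $\alpha\in\mathbb{R}$ put $t=\alpha-\E Z_0$ and
$$\mathcal A=\Big\{3\omega+\sum_{i=1}^j(\alpha-Z_i)\ge0\ \text{ for all } j\Big\}.$$
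Then $\E[\omega\one_{\mathcal A}]\ge\frac13\min\{t,\E\omega\}$.
\end{lemma}
\begin{IEEEproof}
The case $t\le0$ is trivial. Decreasing $\alpha$ shrinks $\mathcal A$, so we may assume $t\le\E\omega$. Then $\alpha\le2\E\omega$.

Put $Y_i=\alpha-Z_i$ and $W_m=\max_{0\le j\le m}(-Y_1-\dots-Y_j)$. These variables increase to a limit $W$, and $\mathcal A=\{W\le3\omega\}$. The variable $W_{m+1}$ has the same law as
$$(W_m-Y_0)^+=W_m-Y_0+(Y_0-W_m)^+.$$
Hence $\E(Y_0-W_m)^+=t+\E W_{m+1}-\E W_m\ge t$. By dominated convergence, $\E(Y_0-W)^+\ge t$.

The function $h(s)=\E(s-W)^+$ is convex and non-decreasing, and $Y_0\le\frac23\E[3\omega]+\frac13(3\omega)$. By Jensen's inequality,
$$t\le\E h(Y_0)\le\E h(3\omega)\le3\,\E[\omega\one_{\mathcal A}].$$
\end{IEEEproof}

The second fact explains the artificial noise $\Lambda\eta$. It keeps audits short even when the oracle noise is very skewed.

\begin{lemma}\label{l:dur}
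Let $Y_i=X_i+\Lambda\eta_i$, where the $X_i$ are i.i.d.\ with mean $t$ and variance at most $\sigma^2$, and the $\eta_i$ are independent fair signs. Let $J(s)$ be the minimum of $N$ and the first $j$ with $s+Y_1+\dots+Y_j<0$. For $s\ge3\Lambda$,
$$\E J(s)\le\frac{10s}{\Lambda^2}\Big(Nt^++2\sqrt N(\sigma+\Lambda)\Big).$$
\end{lemma}
\begin{IEEEproof}
Adding a positive constant to $X_i$ can only increase $J(s)$, so assume $t\ge0$. Let $P_j=Y_1+\dots+Y_j$ and $H_j=\max_{0\le i\le j}P_i$. Reversing the order of the increments gives, for $0\le j<N$,
$$\Prob\big(J(\Lambda/2)>j\big)=\Prob\big(H_j-P_j\le\Lambda/2\big).$$
We have $H_{j+1}-H_j=(Y_{j+1}-(H_j-P_j))^+$. On the event $H_j-P_j\le\Lambda/2$, its conditional mean is at least $\frac12\E(X_1+\Lambda/2)^+\ge\Lambda/4$. Summing over $j$ and using Doob's inequality,
$$\tfrac{\Lambda}{4}\,\E J(\Lambda/2)\le\E H_N\le Nt+2\sqrt N(\sigma+\Lambda).$$
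The walk falls below $-s$ within $\lceil2s/\Lambda\rceil\le7s/(3\Lambda)$ successive drops of more than $\Lambda/2$. By the strong Markov property, $\E J(s)\le\frac{7s}{3\Lambda}\E J(\Lambda/2)$.
\end{IEEEproof}

In the next two lemmas we let the stage perform all $K$ steps, ignoring (\ref{limits}). The actual stage coincides with this run whenever the limits hold at its end.

\begin{lemma}\label{l:sound}
For every oracle, the probability that $\Gamma\le\ell$ at the end and no audited point is good is at most $e^{-2\ell}$.
\end{lemma}
\begin{IEEEproof}
Let $I_k=1$ if step $k$ raises an alarm or audits a good point, and $I_k=0$ otherwise. Condition on the past and on $y^k$, and write
$$w=y^k-x_*,\quad b=\E S_k,\quad m=\E\|S_k\|^2,\quad \Delta=1-\ip{b}{w}.$$
Since $\|w\|\le1\le\Lambda$, we have $\Delta\le\E[\omega\,|\,v]$. Also $\E\omega^2\le3\Lambda^2+6m$. We claim that
\begin{equation}\label{key}
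\E I_k\ge\frac{\Delta}{64N}-\frac{3\Lambda^2+6m}{4N^2}.
\end{equation}
This is clear if $\Delta\le0$, so let $\Delta>0$. We use
\begin{equation}\label{minq}
\min\{1,\omega/N\}\ge\omega/N-\omega^2/(4N^2).
\end{equation}
If $y^k$ is good, the expectation of (\ref{minq}) gives (\ref{key}).

If $y^k$ is not good, the switching rule implies $\varphi(y^k)-\varphi(x_*)>1$. Take $a\in\partial\varphi(y^k)$ and put $z=a-b$. Then $\|z\|\ge\ip{z}{w}>\Delta$. The variable $\ip{z}{v}$ is symmetric, with second moment $\|z\|^2$ and fourth moment at most $3\|z\|^4$. By the Paley--Zygmund inequality, $\ip{z}{v}\ge\Delta/2$ with probability at least $3/32$. For such $v$, (\ref{onesided}) gives $\alpha-\ip{b}{v}\ge\Delta/2$.

Given $v$, apply Lemma~\ref{l:surv} with $Z_0=\ip{S_k}{v}-\Lambda\eta_0$, where $\eta_0$ is an auxiliary sign, and with $Z_i=\ip{S'_i}{v}-\Lambda\eta_i$ for an infinite sequence of audit samples. Averaging over $v$,
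$$\E[\omega\one_{\mathcal A}]\ge\frac3{32}\cdot\frac\Delta6=\frac\Delta{64}.$$
On $\mathcal A$ an audit, if started, raises an alarm. Together with (\ref{minq}), this proves (\ref{key}).

Now put $\lambda=1/(256N)$ and
$$u_k=\lambda\ip{S_k}{w},\qquad \chi_k=I_k+2\|S_k\|^2/N^2.$$
As $|u_k|\le1/256$ and $0\le\chi_k\le3$,
\begin{align*}
e^{-u_k-\chi_k}&\le(1-u_k+u_k^2)(1-0.3\chi_k)\\
&\le1-u_k+u_k^2-\chi_k/4.
\end{align*}
Take the conditional expectation. Since $\E u_k=\lambda(1-\Delta)$, the terms with $\Delta$ cancel by (\ref{key}), and
$$\E e^{-u_k-\chi_k}\le1-\lambda+\frac{3c^2}{16N}+\Big(\lambda^2-\frac1{8N^2}\Big)m\le1-\frac\lambda2.$$
Iterating over $k$, we obtain the unconditional bound
\begin{equation}\label{mart}
\E\exp\Big(-\sum_{k=1}^K(u_k+\chi_k)\Big)\le e^{-K\lambda/2}=e^{-4\ell}.
\end{equation}

The projection is non-expansive, so telescoping $\|x^k-x_*\|^2$ gives, on every trajectory,
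$$\sum_k\ip{S_k}{x^k-x_*}\le\frac N2+\frac1{2N}\sum_k\|S_k\|^2\le\frac N2+\frac{N\Gamma}4.$$
Replacing $x^k$ by $y^k$ adds at most $KN\rho=N$. On the event in the lemma we therefore have $\sum_ku_k\le\ell$ and $\sum_k\chi_k=\Gamma\le\ell$. Markov's inequality and (\ref{mart}) finish the proof.
\end{IEEEproof}

\begin{lemma}\label{l:compl}
Let the oracle be unbiased, with $\E\|\nabla\varphi(x,\xi)\|^2\le\Lambda^2$ for all $x\in\X$ and $\varphi\in\{f,g\}$. If $c$ is small enough, the stage aborts with probability at most $1/4$.
\end{lemma}
\begin{IEEEproof}
At step $k$, let $a$ and $b$ be the means of $\nabla\varphi(y^k,\xi)$ and $S_k$ given $y^k$. Then
\begin{equation}\label{three}
\|a\|\le\Lambda,\quad \E[\|S_k\|^2\,|\,y^k]\le\Lambda^2,\quad \|a-b\|\le c^2,
\end{equation}
the last because truncation moves the mean by at most $\Lambda^2/N$.

Write $\|\cdot\|_{L^2}$ for the root mean square. Given $y^k$ and $v$, the audit has drift $t=\gamma_\varphi+\ip{a-b}{v}$. By Lemma~\ref{l:sec}, $\|t\|_{L^2}\le c+c^2\le2c$. Put
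$$\sigma^2=\E[\ip{S_k}{v}^2\,|\,y^k,v],\qquad \Omega=\E[\omega^2\,|\,y^k,v].$$
Then $\|\sigma\|_{L^2}\le\Lambda$. Minkowski's inequality and the fourth-moment bound for random signs give $\|\sigma^2\|_{L^2}\le\sqrt3\Lambda^2$. Since $\Omega\le3(2\Lambda^2+\sigma^2)$, we get $\|\Omega\|_{L^2}\le12\Lambda^2$.

Let $J_k$ be the number of audit samples at step $k$, which is zero if there is no audit. An audit starts with probability at most $\omega/N$. By Lemma~\ref{l:dur} with $s=3\omega$ and the Cauchy--Schwarz inequality,
$$\E J_k\le\frac{30}{\Lambda^2}\,\E\Big[\Omega\Big(t^++\frac{2(\sigma+\Lambda)}{\sqrt N}\Big)\Big]\le2160\,c.$$
An alarm requires $J_k=N$. Hence
$$\E\Gamma\le K(2160c+2c^2)/N\le Cc\ell.$$
Since $\E\omega\le3\Lambda$, the expected number of audits is at most $3cK/\sqrt N$.

By Markov's inequality, (\ref{limits}) fails with probability at most $Cc$. We fix $c$ so that this is at most $1/10$. By Lemma~\ref{l:sound}, the probability that (\ref{limits}) holds but there is no point to return is at most $e^{-2}$. Finally, $1/10+e^{-2}<1/4$.
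\end{IEEEproof}

\begin{theorem}\label{t:eucl}
Let $p=2$. For every problem (\ref{prob}) and every oracle, the method errs with probability at most $\delta$. If the oracle is unbiased and $\E\|\nabla\varphi(x,\xi)\|^2\le M^2$ for all $x\in\X$ and $\varphi\in\{f,g\}$, then the method stops almost surely, and
$$\E T\le CQ^2\ln\frac{\ln Q}{\delta},\qquad \E V\le CQ\ln\frac{\ln Q}{\delta}.$$
\end{theorem}
\begin{IEEEproof}
If a stage returns a point and some audited point is good, then the returned point is good. By Lemma~\ref{l:sound} and (\ref{sched}), the probability of an error is at most $\sum_j\delta/(2j^2)<\delta$.

By (\ref{limits}), stage $j$ makes at most $C2^j\ell_j$ oracle calls and $C2^{j/2}\ell_j$ value queries. Lemma~\ref{l:compl} applies to every stage with $j\ge j_*=\lceil2\log_2Q\rceil$. So stage $j_*+i$ is reached with probability at most $4^{-i}$. Summation gives $\E T\le C2^{j_*}\ell_{j_*}$ and $\E V\le C2^{j_*/2}\ell_{j_*}$.
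\end{IEEEproof}

\section{Non-Euclidean Setups}

Let $1\le p\le2$ and $n\ge3$. We use two standard facts about vectors of dual norm at most $\Lambda$.

First, take a distance generating function proportional to $\|x-x^\circ\|_{p'}^2$, where $p'=\max\{p,1+1/\ln n\}$. With a constant step determined by $\Lambda$, $K$ and $n$, MD started at $x^\circ$ guarantees, for any such vectors $S_1,\dots,S_K$ \cite{NY},
\begin{equation}\label{regret}
\sum_{k=1}^K\ip{S_k}{x^k-x_*}\le C\Lambda\sqrt{K\ln n}.
\end{equation}
Second, the average $\hat b$ of $m$ i.i.d.\ such vectors with mean $b$ satisfies, with probability at least $1-e^{-\ell}$ \cite{JN},
\begin{equation}\label{conc}
\|\hat b-b\|_*\le C\Lambda\sqrt{(\ln n+\ell)/m}.
\end{equation}

We replace the single random direction by a version of the precision sampling sketch \cite{AKO}. Fix $s\in\{1,\dots,n\}$. For each coordinate $j$, independently draw a sign $\eta_j$, a uniform label $h_j\in\{1,\dots,s\}$ and a uniform $U_j\in(0,1)$. For $i=1,\dots,s$ put
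\begin{equation}\label{sketch}
v^i_j=\eta_jW_j\one\{h_j=i\},\quad W_j=\max\{U_j,\tfrac1{2n}\}^{-1/q}.
\end{equation}
Note that $\|v^i\|_1\le2n^2$, as Lemma~\ref{l:sec} requires.

\begin{lemma}\label{l:sk}
For every $z\in\mathbb{R}^n$, the variable $F=\max_i\ip{z}{v^i}$ satisfies
\begin{gather*}
\Prob(F\ge\|z\|_*)\ge1/12,\\
\Prob\big(F>C(1+\sqrt{\nu/s})\,\|z\|_*\ln n\big)\le1/50.
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Let $\|z\|_*=1$ and $F_0=\max_j|z_j|W_j$. If $q=\infty$, then $F_0=1$. Let $q<\infty$. The coordinates with $|z_j|^q\ge1/(2n)$ contribute at least $1/2$ to $\sum_j|z_j|^q$, and each of them has $|z_j|W_j\ge1$ with probability $|z_j|^q$. So in all cases
$$\Prob(F_0\ge1)\ge1-e^{-1/2}>\tfrac13,\qquad \Prob(F_0>10)\le\tfrac1{100},$$
the second inequality by a union bound.

Fix weights and labels with $F_0\ge1$. With probability at least $1/4$, the largest term $\eta_jz_jW_j$ is positive and the other terms with its label have a non-negative sum. This proves the first claim.

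For the second, delete the terms with $|z_j|W_j>10$. For each label, the remaining terms are independent, symmetric and bounded by $10$. We have $\E W_j^2\le1+\ln2n$ and $\|z\|_2^2\le\nu$, so their total variance is at most $(1+\ln2n)\nu/s$. Bernstein's inequality and a union bound over the $s\le n$ labels give the stated threshold with failure probability at most $1/100$.
\end{IEEEproof}

Fix $B\ge1$. The method runs the following stage for $\Lambda=1,2,4,\dots$ until a point is returned. Here $\ell=\lceil C_0\ln(nΛ/\delta)\rceil$ with a large absolute constant $C_0$, $K=\ell^2\Lambda^2$ and $\rho=1/K$. Effort is divided among scales as in Levin's work investment argument \cite{Lev}.

\begin{enumerate}
\item Make $K$ steps of MD. At step $k$, draw $y^k$ and choose $\varphi_k\in\{f,g\}$ as in Algorithm~\ref{alg}, and use $S_k=[\nabla\varphi_k(y^k,\xi)]_\Lambda$.
\item For each scale $t\in\{\frac12,1,2,4,\dots,2\Lambda\}$, select $\lceil\ell^2t\rceil$ independent uniform indices $k\le K$. For each of them, let $\hat b$ be the average of $m_t=\lceil\ell^4B\Lambda^2/t\rceil$ fresh samples $[\nabla\varphi_k(y^k,\xi)]_\Lambda$. Then make $\ell$ independent trials at $y^k$. A trial draws (\ref{sketch}) with $s=\lceil\nu/(2Bt)\rceil$ and is \emph{flagged} if
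$$\max_i\big(\alpha_{\varphi_k}(v^i)-\ip{\hat b}{v^i}\big)\ge t/2.$$
Abort if more than $\ell/20$ of these trials are flagged.
\item Among the selected points with $g(y^k)\le1$, return one with least $f(y^k)$. Abort if there is none.
\end{enumerate}

There are $\log_2\Lambda+3\le\ell/4$ scales. A complete stage makes a fixed number $T_0$ of calls and $V_0$ of value queries, with
\begin{equation}\label{cost}
T_0\le C\ell^7B\Lambda^2,\qquad V_0\le C\ell^4(\Lambda+\nu/B).
\end{equation}
In (\ref{sec}) we use $\theta=1/(1000V_0)$.

\begin{theorem}\label{t:lp}
For every problem (\ref{prob}) and every oracle, this method errs with probability at most $\delta$. If the oracle is unbiased and $\|\nabla\varphi(x,\xi)\|_*\le M$ for all $x$, $\xi$ and $\varphi\in\{f,g\}$, then it stops almost surely, and
$$\E T=\tilde O(BQ^2),\qquad \E V=\tilde O(Q+\nu/B).$$
\end{theorem}
\begin{IEEEproof}
In the analysis we complete step 2 even if it aborts. Let $\mathcal E$ be the event that step 2 does not abort and no selected point is good. A wrong answer, or an abort in step 3, implies $\mathcal E$. We first bound $\Prob(\mathcal E)$ for an arbitrary oracle.

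Let $b_k$ be the mean of $S_k$ given the past and $y^k$. Put $w_k=y^k-x_*$ and $\Delta_k=1-\ip{b_k}{w_k}\le2\Lambda$. By (\ref{regret}), the bound $\|y^k-x^k\|\le1/K$ and Azuma's inequality, with probability at least $1-e^{-\ell}$,
$$\frac1K\sum_k\Delta_k\ge1-C\Lambda\sqrt{\ell/K}\ge\frac34.$$
Summing over the scales, $\Delta_k\le\frac12+\sum_tt\,\one\{\Delta_k\ge t\}$. So for some $t$, a fraction at least $1/(\ell t)$ of the indices has $\Delta_k\ge t$. Such an index is selected at scale $t$ with probability at least $1-e^{-\ell}$. Let $k$ be the first one.

If $y^k$ is good, $\mathcal E$ does not occur. Otherwise $\ip{a-b_k}{w_k}>t$ for $a\in\partial\varphi_k(y^k)$. By Hoeffding's inequality, $\ip{\hat b-b_k}{w_k}\le t/2$ except with probability $\exp(-m_tt^2/(8\Lambda^2))\le e^{-\ell}$. In that case $\|a-\hat b\|_*\ge t/2$. By (\ref{onesided}) and Lemma~\ref{l:sk}, each trial is then flagged with probability at least $1/12$, and step 2 aborts except with probability $e^{-\ell/450}$. Altogether,
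$$\Prob(\mathcal E)\le4e^{-\ell/450}\le\delta/(16\Lambda).$$
Summing over $\Lambda$ proves the first assertion.

Now let the oracle be unbiased and bounded, and let $\Lambda\ge Q$. Truncation has no effect, so $a=b_k$ is a subgradient. For an index selected at scale $t$, (\ref{conc}) gives
$$\|a-\hat b\|_*\le C\ell^{-3/2}\sqrt{t/B}$$
except with probability $e^{-\ell}$. Also $1+\sqrt{\nu/s}\le2\sqrt{2Bt}$. For $z=a-\hat b$, the upper threshold in Lemma~\ref{l:sk} is therefore at most $Ct\ell^{-1/2}\le t/4$. By Hoeffding's inequality, the probability that more than $\ell/20$ trials have $F>t/4$ is at most $e^{-\ell/600}$. There are at most $C\ell^2\Lambda$ selected indices, so for large $C_0$ these exceptions have total probability at most $1/16$.

By Lemma~\ref{l:sec}, all finite-difference errors are below $1/8\le t/4$, except with probability $64\theta V_0=0.064$. When they are, a flagged trial must have $F>t/4$. Adding $\Prob(\mathcal E)\le1/16$, we see that the stage aborts with probability at most $1/5$. Up to the powers of $\ell$, the costs (\ref{cost}) grow by a factor of at most $4$ per stage. Summing over the stages gives the result.
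\end{IEEEproof}

\section{Lower Bounds}

We return to the original scale. Let $\X$ be the unit $\ell_p$-ball and let $g\equiv0$, with $\nabla g(x,\xi)=0$. Call a method \emph{$\delta$-correct} if it errs with probability at most $\delta$ on every problem with a bounded unbiased oracle. Let $\bar T$ and $\bar V$ be the suprema of $\E T$ and $\E V$ over the problems whose oracle is unbiased and bounded by $1$ in the dual norm.

The first step is the masking argument of Bahadur and Savage \cite{BS}. It shows that a $\delta$-correct method must also tolerate biased oracles.

\begin{lemma}\label{l:mask}
Let $f$ have a bounded measurable subgradient selection $a(\cdot)$. A $\delta$-correct method errs with probability at most $\delta$ when it receives the values of $f$ together with any bounded oracle.
\end{lemma}
\begin{IEEEproof}
Let $b(x)$ be the mean of the given oracle. Replace each answer, independently with probability $\zeta$, by $b(x)+(a(x)-b(x))/\zeta$. The new oracle is bounded and unbiased for $f$. The two runs agree until the first replacement. Hence the original run satisfies $\E[(1-\zeta)^T\one\{\text{error}\}]\le\delta$. Let $\zeta\to0$.
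\end{IEEEproof}

\begin{theorem}\label{t:low}
Let $n\ge3$, $\e\le1/4$ and $\delta\le1/8$. Every $\delta$-correct method with $\bar T,\bar V<\infty$ satisfies
\begin{gather}
\bar V+1\ge(1-\delta)\min\{n,\lceil1/\e\rceil-1\},\label{low1}\\
\bar V\ge\frac{\nu}{C(1+\e^2\bar T)\ln(n(\bar T+2))}.\label{low2}
\end{gather}
\end{theorem}
\begin{IEEEproof}
For (\ref{low1}), let $k$ be the minimum on its right-hand side, and let $e_i$ be the coordinate vectors. For $i,j\le k$ define $a_i=e_i-\frac1k(e_1+\dots+e_k)$ and
$$f(x)=\max_{i\le k}\ip{a_i}{x},\qquad f_j(x)=\max_{i\le k,\ i\ne j}\ip{a_i}{x}.$$
Then $\|a_i\|_*\le1$, $f\ge0$ and $f_j(e_j)=-1/k<-\e$. The sets $\mathcal C_j=\{f_j<f\}$ are disjoint, since on $\mathcal C_j$ the index $j$ is the only maximizer. Every $\e$-solution for $f_j$ lies in $\mathcal C_j$.

Run the method on $f$ with an oracle that returns a maximizing $a_i$. Suppose that neither a value query nor the output lies in $\mathcal C_j$. The run with the values of $f_j$ and the same oracle is then identical, and it errs. By Lemma~\ref{l:mask}, this has probability at most $\delta$. Summing over the $k$ disjoint sets gives (\ref{low1}).

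For (\ref{low2}) we hide one coordinate in a Gaussian vector, as in lower bounds for adaptive sensing \cite{AC}. Put $m=\lceil16\bar T\rceil$ and $\kappa=\lfloor16\bar V\rfloor$. We may assume $\kappa\le n$, since $\nu\le n$. Halt the method without output if it tries to exceed $m$ calls or $\kappa$ value queries.

Let $L=C_1\ln(n(\bar T+2))$ and $\sigma^2=n^{-2/q}/L$. Draw $a/\e,\xi_1,\dots,\xi_m$ independently from $\mathcal N(0,\sigma^2I)$. In every experiment the $i$th call returns $a+\xi_i$. Under $\Prob_0$ the objective is $\ip{a}{x}$. Under $\Prob_j$, $1\le j\le n$, it is $\ip{a+8\e e_j}{x}$. Let $\mathcal F_j$ be the event that there is an output $\hat x$ and $|\hat x_j|<3/4$.

For large $C_1$, with probability at least $63/64$, all of $a/\e,\xi_1,\dots,\xi_m$ have dual norm at most $1/2$. Condition on this for the moment. The noises remain i.i.d.\ and symmetric. Under $\Prob_0$ the oracle is thus unbiased and bounded by $1$, and by Markov's inequality there is an output with probability at least $7/8$. At most one of its coordinates has modulus $3/4$ or more. Hence
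$$\frac1n\sum_j\Prob_0(\mathcal F_j)\ge\frac78\Big(1-\frac1n\Big)\ge\frac7{12}.$$
Under $\Prob_j$ the optimal value is at most $-7.5\e$, while on $\mathcal F_j$ the value at $\hat x$ exceeds $-6.5\e$. By Lemma~\ref{l:mask}, $\Prob_j(\mathcal F_j)\le1/8$.

Removing the conditioning changes each probability by at most $1/64$. So the average over $j$ of the total variation distance between the laws of the method's observations is at least $0.4$. By Pinsker's and Jensen's inequalities,
\begin{equation}\label{kl}
\frac1n\sum_j\mathrm{KL}(\Prob_0\|\Prob_j)\ge\frac14.
\end{equation}

To bound the left-hand side, reveal all $m$ oracle answers and the method's random seed in advance. Their law is the same in every experiment. Given them, $a\sim\mathcal N(\hat a,s^2I)$ with $s^{-2}=(\e^{-2}+m)/\sigma^2$. A value query is a linear measurement. By orthogonalization and padding, we may assume that the method measures orthonormal directions $u_1,\dots,u_\kappa$, each determined by the earlier answers.

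Given those answers, the $i$th one is Gaussian with variance $s^2$. Its means under $\Prob_j$ and $\Prob_0$ differ by $8\e\ip{e_j}{u_i}$. By the chain rule, the left-hand side of (\ref{kl}) is at most
$$\frac1n\,\E_0\sum_{i,j}\frac{32\e^2\ip{e_j}{u_i}^2}{s^2}=\frac{32\kappa(1+\e^2m)L}{\nu}.$$
Comparison with (\ref{kl}) gives (\ref{low2}).
\end{IEEEproof}

\section{Remarks}

\textbf{Remark 1}. The rule of \cite{Bay} stops when $\frac{2R}{k}(\sum_{i\le k}M_i^2)^{1/2}\le\e$, where $M_i$ are the observed norms and $R^2$ bounds the Bregman divergence. Theorem~1 there asserts an expected error of at most $\e$. Take $\X=[-1,1]$ with distance generating function $x^2/2$, $R=\sqrt2$, $f(x)=x$ and $g\equiv0$. Let $\nabla f(x,\xi)$ equal $\e/4$ or $2-\e/4$ with equal probabilities. With probability $1/2$ the method stops after one step and returns $0$. Its expected error is therefore at least $1/2$, however small $\e$ is. By (\ref{low1}), no $\delta$-correct method can dispense with values of $f$.

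\textbf{Remark 2}. Fix $\delta=1/8$, and let $\e\le1/4$ and $n\ge1/\e$. Theorem~\ref{t:eucl} and (\ref{low1}) determine the Euclidean number of values up to a factor $\ln\ln Q$. The functions used for (\ref{low1}) are all $1$-Lipschitz, so knowing the Lipschitz constant of $f$ would not help. In high dimension, $\Omega(Q^2)$ queries are needed even with exact values and exact subgradients \cite{NY,WS}. The number of calls in Theorem~\ref{t:eucl} is thus optimal up to the same factor.

\textbf{Remark 3}. Under the same conditions, let the budget $\bar T$ exceed $\e^{-2}$ by the logarithmic factor in Theorem~\ref{t:lp}. Theorems~\ref{t:lp} and~\ref{t:low} show that the least achievable number of values on the unit $\ell_p$-ball is
$$\bar V=\tilde\Theta\Big(\frac1\e+\frac{n^{2/p-1}}{\e^2\bar T}\Big).$$
If $\nu\ge\e^{-2}$, the choice $B=\e\sqrt\nu$ and (\ref{low2}) give the optimal total
$$\bar T+\bar V=\tilde\Theta\big(n^{1/p-1/2}/\e\big).$$
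For every $p<2$ this is polynomial in $n$. With a known bound on the oracle, $O(\e^{-2}\ln n)$ calls solve the same problems.

\textbf{Remark 4}. The Euclidean method also adapts to infinite variance. Suppose the oracle is unbiased and only $\E\|\nabla\varphi(x,\xi)\|^\mu\le M^\mu$, for an unknown $\mu\in(1,2)$. The proof of Lemma~\ref{l:compl} uses the moment assumption only through (\ref{three}). These bounds hold once $N^{\mu-1}\ge Q^\mu/c^2$, because
$$\E\|S_k\|^2\le Q^\mu N^{2-\mu},\qquad \|a-b\|\le Q^\mu N^{1-\mu},$$
and $\|a\|^2\le Q^2\le Q^\mu N^{2-\mu}$. The same method then stops after $O_\mu\big(Q^{\mu/(\mu-1)}\ln(\delta^{-1}\ln Q)\big)$ calls on average. This exponent is the optimal one for stochastic first-order methods that know $\mu$ and $M$ \cite{NY,VYBVE}.

\section{Conclusion}

Stochastic MD for constrained problems can be stopped reliably with no prior information about the noise. In the Euclidean setup, the number of exact values needed is about the square root of the number of stochastic subgradients. For $p<2$ a polynomial dependence on the dimension is unavoidable, and we have identified it up to logarithms. Our constants are large and have not been optimized. We leave open the exact dependence on $\delta$, the need for the iterated logarithm, and the extension of Theorem~\ref{t:lp} to unbounded oracles of finite variance.

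\end{document}
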